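\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\vc}[1]{\boldsymbol{#1}}

\begin{document}
\begin{frontmatter}
\title{Learning curves for a spin glass teacher:\\
a short proof of the exponents and prefactors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the asymptotic learning curves found by Kuva,
Kinouchi and Caticha in their model of learning a spin glass from metastable
states. If the density of teacher fields behaves as $|b|^r$ near zero, the
learning exponent is $1/2$ for the Hebb rule and $1/(3+r)$ for the Perceptron
algorithm. The main step writes the length of the student's transverse
component exactly as a weighted average. This yields the exponent and the
prefactor for every nonsingular initial condition, with no ansatz, remainder
estimate or stability analysis.
\end{abstract}
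\end{frontmatter}

\section{Introduction}

A Hamiltonian determines its metastable states (MS). The inverse problem is to
recover the couplings from these states, and Kanter and Gotesdyner \cite{KG}
argued that this is possible for many systems. Kuva, Kinouchi and Caticha
\cite{KKC} asked how quickly an on-line student can do it. They modelled the
MS of $N$ spins by independent examples whose local fields have a density of
Palmer--Pond type \cite{PP}. Their main analytical result is that after
$\alpha N$ examples the teacher-student overlap satisfies
$1-\rho\sim C\alpha^{-2x}$, with explicit $x$ and $C$ for the Hebb and
Perceptron rules. This is the theorem proved here. Their findings on the
overlap reached with actual MS are numerical, and we do not prove those.

For the derivation, Ref.~\cite{KKC} refers to a calculation in the limit
$\rho\to1$ \cite{CKC}. The Gaussian case of such calculations is classical
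\cite{BR,BSS,MC}. Splitting the student into parts parallel and orthogonal to
the teacher is also an old idea, used in the bounds of Baum \cite{Baum} and
Servedio \cite{Serv}. Two recent works are closest to ours. Sclocchi and Wyart
\cite{SW} treat the hinge loss with the same family of densities. Expanding
for a nearly aligned student, they find that the orthogonal part saturates
while the parallel part grows with exponent $1/(3+r)$. K\"uhn, Thelge and
Rosenow \cite{KTR} establish this picture for a softmax student with Gaussian
inputs. They use three stages: a lemma on entry into the late-time regime, a
boundary-layer expansion uniform in the transverse variance, and the analysis
of a fixed point of the expanded equations.

The coordinates and the picture used below are those of these works. The
simplification is that, for the Perceptron algorithm, the unexpanded transverse
equation has the linear form $dW/d\tau=w-W$ in a suitable time $\tau$, where
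$w$ depends only on the angle between student and teacher. One formula then
gives the lower bound, the upper bound and the limit of $W$. The prefactor
comes out directly in the form stated in \cite{KKC}.

\section{On-line learning at one site of the spin system}

The teacher has symmetric couplings $B_{ij}=\pm1$, with $B_{ii}=0$. In a MS
each spin is aligned with its local field, so each site is a perceptron and
each MS is an example for it. Fix a site. Let $\vc B,\vc J\in\mathbb R^{N-1}$
be its teacher and student couplings, $\vc e=\vc B/|\vc B|$, and $\vc S$ the
input. Put
\[
Q=|\vc J|^2,\qquad \rho=\frac{\vc e\cdot\vc J}{\sqrt Q},\qquad
b=\vc e\cdot\vc S,\qquad h=\frac{\vc J\cdot\vc S}{\sqrt Q},\qquad
\sigma=\operatorname{sgn}b .
\]
Each example is used once, in the update $\vc J\to\vc J+F\sigma\vc S/N$; our
normalization of $Q$ is the one that matches this step size. The Hebb rule is
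$F=1$ and the Perceptron algorithm is $F=\Theta(-\sigma h)$.

In the model of \cite{KKC} the examples are independent, $b$ has a prescribed
density, and given $b$ the field $h$ of any student is Gaussian with mean
$\rho b$ and variance $1-\rho^2$. That is, $\vc S=b\vc e+\vc\xi$, where
$\vc\xi$ is standard Gaussian in $\vc e^\perp$ and independent of $b$. We
assume $\av{b^2}<\infty$. With primes for $d/d\alpha$, the learning equations
are
\begin{equation}
\rho'=\Big\langle \frac{\sigma(b-\rho h)F}{\sqrt Q}
-\frac{\rho F^2}{2Q}\Big\rangle,
\qquad
Q'=\big\langle 2\sqrt Q\,\sigma hF+F^2\big\rangle .
\label{dyn}
\end{equation}

Let $R=\rho\sqrt Q$ be the component of $\vc J$ along the teacher,
$W=\sqrt{Q-R^2}$ the length of the rest, and $t=R/W$. Then
$\sqrt Q\,\sigma h=Ru-Wz$, where $u=|b|$ and $z$ is an independent standard
Gaussian. So (\ref{dyn}) is equivalent to
\begin{equation}
R'=\av{uF},\qquad (W^2)'=\av{F^2}-2W\av{zF},
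\label{RW}
\end{equation}
and the learning curve is read from
\begin{equation}
1-\rho=1-\frac{t}{\sqrt{1+t^2}}\sim\frac1{2t^2}\qquad(t\to\infty).
\label{rho}
\end{equation}
For the Perceptron algorithm $F=\Theta(z-tu)$. Writing $\varphi$ for the
standard Gaussian density and $H(v)=\int_v^\infty\varphi$, we have
\begin{equation}
\av F=\av{H(tu)},\qquad \av{uF}=\av{uH(tu)},\qquad \av{zF}=\av{\varphi(tu)} .
\label{avs}
\end{equation}
These are positive $C^1$ functions of $t\in\mathbb R$. For both rules the
right side of (\ref{RW}) is therefore a $C^1$ function $f(X)$ of $X=(R,W^2)$
on $W>0$.

\medskip
{\bf The thermodynamic limit.} The learning equations are exact as
$N\to\infty$. The argument is standard \cite{Kurtz,RU}, and we include it for
completeness. One example changes $X$ by
\[
\Delta X=N^{-1}\big(uF,\;F^2|\vc\xi|^2/N-2WzF\big),
\]
where $|\vc\xi|^2-z^2$ is a $\chi^2_{N-3}$ variable independent of $(u,z)$.
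Given the past, $N\Delta X$ thus has mean $f(X)+{\cal O}(1/N)$ and bounded
variance, uniformly on compact subsets of $W>0$. Let $y$ solve (\ref{RW}) on
$[0,T]$, put $d_\nu=|X_\nu-y(\nu/N)|$, and suppose $d_0\to0$ in probability.
Stop the process when $d_\nu$ first exceeds half the distance from $y([0,T])$
to the line $W=0$. Up to and including that step,
\[
d_\nu\le d_0+|M_\nu|+{\cal O}(1/N)+\frac LN\sum_{k<\nu}d_k\qquad(\nu\le TN),
\]
where $L$ is a local Lipschitz constant of $f$ and $M$ is a martingale with
second moment ${\cal O}(1/N)$. The inequalities of Doob and Gronwall give
$\max_\nu d_\nu\to0$ in probability. In particular the probability of stopping
tends to zero. The overlap at one site thus converges to $\rho(\alpha)$ in
probability and, being bounded, in mean. So does its average over identically
distributed sites.

\section{Results}

Let $g$ be the density of $u=|b|$. We assume only that, for some real $r\ge0$,
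\begin{equation}
g(u)/u^r\ \text{ is bounded and tends to }\kappa>0\text{ as }u\to0,
\qquad \av{u^2}<\infty .
\label{hyp}
\end{equation}
As in \cite{KKC}, put
$I(r,n)=\int_0^\infty dv\,v^r\int_v^\infty dz\,z^n\varphi(z)$.

\medskip
{\bf Theorem.} {\em Assume (\ref{hyp}). For both rules and every initial
condition with $Q>0$ and $|\rho|<1$, the solution of (\ref{dyn}) exists for all
$\alpha\ge0$, and $\alpha^{2x}(1-\rho)\to C$ as $\alpha\to\infty$, where}
\begin{align}
\text{Hebb:}\quad & x=\frac12, &
C&=\frac1{2\av u^2}\,;\label{hebb}\\
\text{Perceptron:}\quad & x=\frac1{r+3}, &
C&=\frac12\left[\frac{I(r,0)}{2\kappa(r+3)I(r,1)I(r+1,0)}\right]^{2/(r+3)}.
\label{perc}
\end{align}

{\bf Proof for the Hebb rule.} With $F=1$, Eq.~(\ref{RW}) reads $R'=\av u$ and
$(W^2)'=1$. Hence $t\sim\av u\sqrt\alpha$, and (\ref{rho}) gives (\ref{hebb}).
\hfill$\square$

\medskip
{\bf Proof for the Perceptron algorithm.} For $j,n\in\{0,1\}$, the substitution
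$v=tu$ and dominated convergence give, as $t\to\infty$,
\begin{equation}
t^{r+j+1}\av{u^jz^nF}
=\int_0^\infty\! dv\,v^{r+j}\,\frac{g(v/t)}{(v/t)^r}
\int_v^\infty\! dz\,z^n\varphi(z)
\;\longrightarrow\;\kappa I(r+j,n).
\label{lim}
\end{equation}
The positive continuous function $w(t)=\av F/(2\av{zF})$ therefore tends to
$w_*=I(r,0)/(2I(r,1))$. By (\ref{avs}), $w\ge1/2$ for $t\le0$. So
$\inf_{\mathbb R}w>0$, and $w$ is bounded on every half-line $[t_0,\infty)$.

Define an increasing time $\tau$ by $\tau'=\av{zF}/W$ and $\tau(0)=0$. Since
$F^2=F$, the second equation in (\ref{RW}) is $W'=(w-W)\tau'$. Hence
\begin{equation}
W(\alpha)=e^{-\tau(\alpha)}\Big(W(0)+\int_0^\alpha w(t(\beta))\,
de^{\tau(\beta)}\Big).
\label{mean}
\end{equation}
Thus {\em $W$ is a weighted average of $W(0)$ and the past values of $w$.}

It follows that $W\ge c>0$. As $R$ increases, $t\ge-|R(0)|/c$, so (\ref{mean})
also bounds $W$ from above. Together with $0<R'\le\av u$, these bounds give
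existence for all $\alpha$. If $R$ were bounded, $t$ would stay in a compact
interval, on which $R'=\av{uF}$ has a positive minimum, a contradiction. So
$R\to\infty$, $t\to\infty$ and $w\to w_*$.

An update occurs only if $Ru\le Wz$. Therefore $RR'\le W\av{zF}=W^2\tau'$,
which forces $\tau\to\infty$. The weight of any initial time interval in
(\ref{mean}) then tends to zero, and $W\to w_*$. Finally, by (\ref{lim}),
\[
(R^{r+3})'=(r+3)\,W^{r+2}\,t^{r+2}\av{uF}
\;\longrightarrow\;(r+3)\,w_*^{r+2}\,\kappa I(r+1,0).
\]
Integrating and dividing by $W^{r+3}$ gives
$t^{r+3}/\alpha\to(r+3)\kappa I(r+1,0)/w_*$. With (\ref{rho}), this is
(\ref{perc}).\hfill$\square$

\medskip
A shift of $\alpha$ changes neither $x$ nor $C$. The theorem thus also covers a
solution leaving a singular point such as $Q=0$, once it has $W>0$.

\medskip
{\bf Palmer--Pond fields.} The densities of \cite{KKC} are
\[
P_{(r,s)}(b)=\frac{|b|^re^{-b^2/2s^2}}{{\cal Z}(r,s)},\qquad
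{\cal Z}(r,s)=(s\sqrt2)^{r+1}\,\Gamma\Big(\frac{r+1}2\Big).
\]
They satisfy (\ref{hyp}) with $\kappa=2/{\cal Z}(r,s)$, and
$\av u={\cal Z}(r+1,s)/{\cal Z}(r,s)$. The theorem gives
\begin{align*}
C_{\rm Hebb}&=\frac1{4s^2}
\left[\frac{\Gamma(\frac{r+1}2)}{\Gamma(\frac{r+2}2)}\right]^2,\\
C_{\rm Perc}&=\frac12
\left[\frac{{\cal Z}(r,s)\,I(r,0)}{4(r+3)I(r,1)I(r+1,0)}\right]^{2/(r+3)},
\end{align*}
which are the prefactors stated there. No recursion is needed for the
integrals, since exchanging the order of integration gives
\[
I(r,n)=\frac1{r+1}\int_0^\infty dz\,z^{r+n+1}\varphi(z)
=\frac{2^{(r+n)/2}}{(r+1)\sqrt{2\pi}}\,\Gamma\Big(\frac{r+n+2}2\Big).
\]
For $r=0$ we get $C_{\rm Hebb}=\pi/(4s^2)$ and
$C_{\rm Perc}=(s/(3\sqrt2))^{2/3}$. For $r=1$ we get
$C_{\rm Hebb}=1/(\pi s^2)$ and $C_{\rm Perc}=(s/8)\sqrt{3\pi/2}$.

\medskip
{\bf Fields that avoid the origin.} Ref.~\cite{KKC} also notes that the
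Perceptron exponent vanishes for densities as flat as $e^{-1/b^2}$. To see
this, let $g(u)/u^k$ be bounded for every $k\ge1$, and start from $R(0)>0$.
From $W'\ge-\av{zF}$ and $t\av{uF}\le\av{zF}$ we get
$t'\le(1+t^2)\av{zF}/R(0)$. The identity in (\ref{lim}), with $k$ in place of
$r$, gives $\av{zF}={\cal O}(t^{-k-1})$. Hence $t^k={\cal O}(\alpha)$ for every
$k$, and $1-\rho$ eventually exceeds any negative power of $\alpha$.

\medskip
{\bf Finite size correction.} To model a finite system, Ref.~\cite{KKC} uses
$P(b)\propto(a+|b|)e^{-b^2/2s^2}$ with $a>0$. This is the case $r=0$,
$\kappa=2a/(as\sqrt{2\pi}+2s^2)$ of (\ref{hyp}). For every fixed $a>0$ the
Perceptron algorithm therefore has $x=1/3$, as found there, and the prefactor
is
\[
C=\frac12\left[\frac{2s}3\Big(1+\frac sa\sqrt{\frac2\pi}\Big)\right]^{2/3}.
\]

\section{Robustness of the Perceptron algorithm}

The proof of the theorem is complete. We add a separate, weaker statement that
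holds for actual MS, whatever dynamics produces them. It combines a first moment
count, as in \cite{TE}, with Novikoff's argument \cite{Nov}. Let the $B_{ij}$,
$i<j$, be independent fair signs and $b_i=\sum_jB_{ij}S_j/\sqrt{N-1}$. A MS has
$S_ib_i\ge0$ for all $i$. Start from $J=0$, and update site $i$ at each
{\em mistake}, that is, whenever $S_i\sum_{j\ne i}J_{ij}S_j\le0$.

\medskip
{\bf Proposition.} {\em Fix $0<\varepsilon<1/128$ and put
$\delta=\ln8/\ln\frac1{2\varepsilon}$. For large $N$, with probability at least
$1-2^{-N}$ over the teacher, the following holds for every sequence of
$\alpha N$ metastable states. Among the $\alpha N^2$ pairs of a site and an
example, the fraction of mistakes is at most
$\delta+1/(\varepsilon\sqrt\alpha)$.}

\medskip
{\bf Proof.} Fix a configuration and a set of $\lceil\delta N\rceil\le N/2$
sites. Given the couplings inside the set, its fields are independent, and each
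contains at least $N/2$ free signs. A sum of $n$ fair signs takes values spaced
by $2$, each with probability at most $n^{-1/2}$. So $|b_i|\le\varepsilon$ has
conditional probability at most
$(\varepsilon\sqrt N+1)\sqrt{2/N}\le2\varepsilon$. Sum over configurations and
sets. Outside an event of probability at most
$4^N(2\varepsilon)^{\delta N}=2^{-N}$, every configuration has fewer than
$\delta N$ fields with $|b_i|\le\varepsilon$. Such fields account for a
fraction at most $\delta$ of the pairs.

A mistake at site $i$ raises its $Q$ by at most $1/N$ and its $R$ by
$|b_i|/N$. Since $R\le\sqrt Q\le\sqrt\alpha$, the site makes at most
$N\sqrt\alpha/\varepsilon$ mistakes with $|b_i|>\varepsilon$. Summing over the
sites gives the second term.\hfill$\square$

\medskip
For large $\alpha$, the choice $\varepsilon=\alpha^{-1/4}$ makes the fraction
of mistakes ${\cal O}(1/\ln\alpha)$.

\section{Conclusion}

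The Hebb curve of \cite{KKC} follows by direct integration. The Perceptron
curve follows from the limit (\ref{lim}) and the average (\ref{mean}). Its
exponent and prefactor depend on the field density only through $r$ and
$\kappa$, so the Palmer--Pond family and its finite size correction need no
separate calculations.

For the actual spin glass, ${\cal O}(N)$ metastable states suffice to make the
fraction of mistakes as small as desired. This does not imply $\rho\to1$, since
the states presented might span too few directions. To prove the convergence of
the overlap seen in the simulations of \cite{KKC}, one would have to show that
the zero temperature dynamics reaches sufficiently diverse minima. We leave
that question open.

\end{document}
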